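\documentclass[11pt,reqno]{amsart}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red,urlcolor=blue]{hyperref}

\newcommand{\SL}{\mathcal{SL}}
\newcommand{\lang}{\mathcal{L}}
\newcommand{\Supp}{\mathit{Supp}}
\newcommand{\Le}{\mathit{Le}}
\newcommand{\Pl}{\mathit{Pl}}
\newcommand{\f}{\varphi}
\newcommand{\p}{\psi}
\newcommand{\rl}[2]{\dfrac{#1}{#2}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title[Depth-bounded approximation of probability]{A Short Proof of the
Depth-bounded Approximation of Probability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Baldi and Hosni showed that every propositional probability function is a
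limit of depth-bounded belief functions, and that, conversely, the belief
functions of a closed mass sequence free of deep contradictions converge to a
probability. We give a short, self-contained proof of both statements. The
language may be finite or countable. In the converse the support is finite, or
else the masses are countably additive. Both directions follow from one
observation: if each leaf of a closed forest is replaced by a probability
function which makes it certain, the resulting mixture agrees with the belief
function on the sentence being decided. Conditional probabilities give one
direction, and classical valuations give the other.
\end{abstract}

\maketitle

\section{Introduction and motivation}

Half of the balls in an urn are black, and the others are blue or white in an
unknown proportion. An agent who is told this has two cases in mind, each of
weight $1/2$. She can obtain a probability function by filling in the second
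case as she pleases, even by pretending that all its balls are blue. Her
choice will affect the probability of \emph{blue}. It will not affect the
probability of \emph{blue or white}, because each of her two cases already
settles that question.

We show that this remark suffices to prove the approximation theorem of Baldi
and Hosni \cite{BH}. In their framework an agent repeatedly splits her cases
in two, sharing out their weight as she goes. Her belief $B_k(\f)$ after $k$
rounds is the weight of the cases from which $\f$ follows in the $0$-depth
logic of D'Agostino, Finger and Gabbay \cite{DFG}, a tractable subsystem of
classical logic. The functions $B_k$ need not be additive. They are to be
compared with \emph{probability functions}, the maps $P$ from sentences to
$[0,1]$ such that, with $\vdash$ denoting classical consequence,
\begin{enumerate}
\item[(PL1)] $P(\theta)=1$ whenever $\vdash\theta$;
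\item[(PL2)] $P(\theta\vee\f)=P(\theta)+P(\f)$ whenever
  $\vdash\neg(\theta\wedge\f)$.
\end{enumerate}
Theorem~1 of \cite{BH} says that every probability function has the form
$\lim_k B_k$. Theorem~2 is the converse: $\lim_k B_k$ is a probability
function provided that every sentence is eventually settled in every case, and
that contradictory cases are recognisable at depth $0$.

These results have precursors in \cite{BDH,BH20} and a qualitative counterpart
in \cite{BH21}. In \cite{BH} the two directions are argued separately. The
first combines the representation of a probability by its values on atoms, the
agreement of classical and $0$-depth consequence on atoms (which is left to
the reader), and a lemma on the stabilisation of $B_k$. The second checks the
two axioms in turn. It uses the stabilisation lemma, the convergence of the
depth-bounded logics $\vdash_k$ to classical logic, two propositions relating
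those logics to maximal trees, and a case analysis on the leaves.

\subsection{Plan of the paper and summary of contributions}
Section~\ref{sec:bounded} gives the definitions and proves the three facts
about $0$-depth logic that we need. Section~\ref{sec:approx} proves
Lemma~\ref{lem:mix}, which makes the remark about the urn precise, and derives
from it Theorems~\ref{thm:approx} and~\ref{thm:prob}. These are Theorems~1
and~2 of \cite{BH}, for finite and countable languages at once. The proofs use
no logic $\vdash_k$ with $k>0$, no maximal trees, no representation theorem
and no stabilisation lemma. The additivity of the limit is simply inherited
from classical valuations.

We take the support, that is, the set of initial cases, to be finite. This is
tacit in \cite{BH}, where the closure of each tree is used to obtain a closed
forest. Section~\ref{sec:when}, which the main proofs do not need, shows that
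countably additive masses would do as well and that some such assumption is
necessary. It also replaces closure by a necessary and sufficient condition.
The complexity results of \cite{BH} are not treated here.

The ingredients are classical. The tree in Theorem~\ref{thm:approx} is
essentially the one used in \cite{BH}, and Lemma~\ref{lem:zero}(c) is the
induction step of Kalm\'ar's completeness proof \cite{Kalmar}. Bounding a
probability by redistributing each mass within the set that carries it goes
back to Dempster \cite{Dempster}. Bounds of this kind also drive bounded
conditioning \cite{HSC}, and depth-bounded belief functions appear as lower
and upper bounds in \cite{BH20}. For classical consequence, probability
functions are characterised by weighted trees of sentences in
\cite[Theorem~52]{HLNU}. Our contribution is to reduce both directions of the
theorem to Dempster's bound.

\section{Bounded sequences and $0$-depth logic}\label{sec:bounded}

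Let $\lang$ be a nonempty finite or countable set of propositional variables.
The \emph{basic sentences} are the variables and the constant $\bot$, and
$\SL$ is the set of sentences built from them with $\neg,\wedge,\vee$. (If
$\bot$ is read as an abbreviation of a fixed contradiction, it is not counted
as basic, and the proofs are unchanged.) The symbol $*$ stands for the absence
of information. As a premise it is the empty set, classically it counts as a
tautology, and $*\wedge\beta$ means $\beta$.

\begin{table}[ht]
\centering
\fbox{\begin{minipage}{0.94\textwidth}
\vspace{-0.5em}
\begin{gather*}
\rl{\f\quad\p}{\f\wedge\p}\qquad
\rl{\neg\f}{\neg(\f\wedge\p)}\qquad
\rl{\neg\p}{\neg(\f\wedge\p)}\qquad
\rl{\f}{\neg\neg\f}\\[0.5em]
\rl{\neg\f\quad\neg\p}{\neg(\f\vee\p)}\qquad
\rl{\f}{\f\vee\p}\qquad
\rl{\p}{\f\vee\p}\qquad
\rl{\f\quad\neg\f}{\bot}\\[1.2em]
\rl{\f\wedge\p}{\f}\qquad
\rl{\f\wedge\p}{\p}\qquad
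\rl{\neg(\f\wedge\p)\quad\f}{\neg\p}\qquad
\rl{\neg(\f\wedge\p)\quad\p}{\neg\f}\qquad
\rl{\neg\neg\f}{\f}\\[0.5em]
\rl{\neg(\f\vee\p)}{\neg\f}\qquad
\rl{\neg(\f\vee\p)}{\neg\p}\qquad
\rl{\f\vee\p\quad\neg\f}{\p}\qquad
\rl{\f\vee\p\quad\neg\p}{\f}\qquad
\rl{\bot}{\f}
\end{gather*}
\end{minipage}}
\medskip
\caption{Introduction rules (first two rows) and elimination rules.}
\label{tab:rules}
\end{table}

\begin{definition}
We write $\alpha\vdash_0\f$, and say that $\alpha$ \emph{derives} $\f$, if
$\f$ can be obtained from $\alpha$ by finitely many applications of the rules
in Table~\ref{tab:rules}. We say that $\alpha$ \emph{decides} $\f$ if it
derives $\f$ or derives $\neg\f$.
\end{definition}

\begin{lemma}\label{lem:zero}
\leavevmode
\begin{enumerate}
\item[(a)] If $\alpha\vdash_0\f$, then $\alpha\vdash\f$.
\item[(b)] If $\alpha\vdash_0\f$, then $\alpha\wedge\beta\vdash_0\f$.
\item[(c)] If $\alpha$ decides $\f$ and $\p$, then it decides $\neg\f$,
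  $\f\wedge\p$ and $\f\vee\p$.
\end{enumerate}
\end{lemma}

\begin{proof}
Every rule is classically valid, which gives (a). Conjunction elimination
gives (b). For (c) we use the introduction rules. If $\alpha$ does not derive
$\neg\f$, it derives $\f$ and hence $\neg\neg\f$. If it derives both $\f$ and
$\p$, it derives $\f\wedge\p$; otherwise it derives $\neg\f$ or $\neg\p$, and
hence $\neg(\f\wedge\p)$. Disjunction is dual.
\end{proof}

The remaining definitions are those of \cite{BH}. We refer to nodes by their
labels, but distinct nodes are always counted separately.

\begin{definition}\label{def:forest}
Let $\Supp\subseteq\SL\cup\{*\}$ be finite and nonempty. A \emph{depth-bounded
forest sequence} $(F_k)_{k\in\mathbb N}$ based on $\Supp$ starts from the
forest $F_0$ with one isolated root for each member of $\Supp$. To form $F_k$
from $F_{k-1}$, one or more leaves $\alpha$ of depth $k-1$ in each tree are
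\emph{branched}: $\alpha$ receives children $\alpha\wedge\beta$ and
$\alpha\wedge\neg\beta$, where $\beta\in\SL$ may depend on $\alpha$. The set
of leaves of $F_k$ is $\Le(F_k)$.
\begin{itemize}
\item The sequence is \emph{free of deep contradictions} if every
  unsatisfiable leaf of every $F_k$ derives $\bot$.
\item A tree or forest is \emph{$\{\f\}$-closed} if all its leaves decide
  $\f$.
\item The sequence is \emph{$\SL$-closed} if, for every $\f$, each of its
  trees is $\{\f\}$-closed at some stage.
\end{itemize}
\end{definition}

By Lemma~\ref{lem:zero}(b), a $\{\f\}$-closed tree stays so. Since $\Supp$ is
finite, in an $\SL$-closed sequence the whole forest $F_k$ is $\{\f\}$-closed
for all large $k$.

\begin{definition}\label{def:mass}
A \emph{depth-bounded mass sequence}, or \emph{DBM-sequence},
$(F_k,m_k)_{k\in\mathbb N}$ consists of a forest sequence free of deep
contradictions and of maps $m_k\colon\Le(F_k)\to[0,1]$ such that:
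\begin{itemize}
\item the values of $m_k$ sum to $1$, and $m_k(\alpha)=0$ if
  $\alpha\vdash_0\bot$;
\item from one stage to the next, an unbranched leaf keeps its mass, and the
  mass of a branched leaf is the sum of the masses of its children.
\end{itemize}
Its \emph{$k$-depth belief} and \emph{plausibility functions} are
\[
B_k(\f)=\sum_{\substack{\alpha\in\Le(F_k)\\ \alpha\vdash_0\f}}m_k(\alpha),
\qquad
\Pl_k(\f)=\sum_{\substack{\alpha\in\Le(F_k)\\ \alpha\nvdash_0\neg\f}}m_k(\alpha)
=1-B_k(\neg\f).
\]
\end{definition}

In \cite{BH} the leaves which derive $\bot$ are excluded from the first sum.
They have no mass, so the function is the same.

\section{Approximating probability functions}\label{sec:approx}

We first recall some immediate consequences of the axioms (see also
\cite{Paris}). They give $P(\neg\theta)=1-P(\theta)$. If $\theta\vdash\f$,
then $P(\theta)+P(\neg\f)=P(\theta\vee\neg\f)\le1$, so $P(\theta)\le P(\f)$.
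Thus unsatisfiable sentences have probability $0$, equivalent sentences have
equal probability, and (PL2) yields
\begin{equation}\label{eq:split}
P(\theta)=P(\theta\wedge\beta)+P(\theta\wedge\neg\beta).
\end{equation}
Every classical valuation $\SL\to\{0,1\}$ is a probability function. By
distributivity, so is $P(\,\cdot\mid\alpha)=P(\alpha\wedge\cdot\,)/P(\alpha)$
when $P(\alpha)>0$. Mixtures and pointwise limits of probability functions are
probability functions, because each instance of an axiom is a linear equation
in at most three values.

\begin{lemma}\label{lem:mix}
Fix a stage $k$ of a DBM-sequence. For each leaf $\alpha$ of positive mass,
let $P_\alpha$ be any probability function with $P_\alpha(\alpha)=1$. Then the
probability function $Q=\sum_\alpha m_k(\alpha)P_\alpha$ satisfies
\[
B_k(\f)\le Q(\f)\le\Pl_k(\f)
\]
for every $\f$, with equality throughout if $F_k$ is $\{\f\}$-closed.
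\end{lemma}

\begin{proof}
By Lemma~\ref{lem:zero}(a), $P_\alpha(\f)=1$ if $\alpha\vdash_0\f$, and
$P_\alpha(\f)=0$ if $\alpha\vdash_0\neg\f$. This gives the two inequalities.
If $F_k$ is $\{\f\}$-closed, every leaf counted in $\Pl_k(\f)$ is counted in
$B_k(\f)$.
\end{proof}

Taking the $P_\alpha$ to be conditional probabilities gives the first theorem.

\begin{theorem}\label{thm:approx}
For every probability function $P\colon\SL\to[0,1]$ there is an $\SL$-closed
DBM-sequence based on $\{*\}$ such that
\[
P(\f)=\lim_{k\to\infty}B_k(\f)\qquad\text{for all }\f\in\SL.
\]
In fact $B_k(\f)=P(\f)$ from some $k$ onwards, and if there are only $N$ basic
sentences, then $B_k=P$ for all $k\ge N$.
\end{theorem}

\begin{proof}
List the basic sentences as $q_1,q_2,\dots$, repeating the list cyclically if
it is finite. Starting from $*$, form $F_k$ by branching every leaf of
$F_{k-1}$ on $q_k$. A leaf of $F_k$ is then a conjunction
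$\pm q_1\wedge\dots\wedge\pm q_k$, and it derives each of its conjuncts. If it
is unsatisfiable, these include $\bot$ or a complementary pair, so it derives
$\bot$. By Lemma~\ref{lem:zero}(c), $F_k$ is $\{\f\}$-closed as soon as
$q_1,\dots,q_k$ include the basic sentences in $\f$.

Put $m_k(\alpha)=P(\alpha)$. The root has mass $1$, branching conserves mass
by \eqref{eq:split}, and leaves deriving $\bot$ have mass $0$. So this is a
DBM-sequence. Apply Lemma~\ref{lem:mix} with $P_\alpha=P(\,\cdot\mid\alpha)$.
Then
\[
Q(\f)=\sum_{\alpha\in\Le(F_k)}P(\alpha\wedge\f)=P(\f),
\]
since the sum is $P(\f)$ for $k=0$ and, by \eqref{eq:split}, is unchanged by
branching. Hence $B_k(\f)=P(\f)$ whenever $F_k$ is $\{\f\}$-closed.
\end{proof}

Taking the $P_\alpha$ to be valuations gives the converse.

\begin{theorem}\label{thm:prob}
For every $\SL$-closed DBM-sequence (with finite support and free of deep
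contradictions, as in Definitions~\ref{def:forest} and~\ref{def:mass}), the
limit $P(\f)=\lim_{k\to\infty}B_k(\f)$ exists for all $\f\in\SL$, and $P$ is a
probability function.
\end{theorem}

\begin{proof}
The children of a leaf share its mass and, by Lemma~\ref{lem:zero}(b), derive
whatever it derives. So $B_k(\f)$ is nondecreasing in $k$, and the limit
exists. A leaf $\alpha$ of positive mass does not derive $\bot$, so it is
satisfiable, there being no deep contradictions. Let $P_\alpha$ be any
valuation satisfying it. Lemma~\ref{lem:mix} gives probability functions $Q_k$
such that, for each $\f$, we have $Q_k(\f)=B_k(\f)$ for all large $k$. Thus
$P$ is a pointwise limit of probability functions, and so is one itself.
\end{proof}

Note that the valuations chosen at different stages need not be related to one
another.

\begin{remark}
For a language with $n$ variables, Theorem~\ref{thm:approx} gives exactness at
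depth $n$ if $\bot$ is an abbreviation, as in the proof in \cite{BH}, and at
depth $n+1$ if $\bot$ is primitive. In the latter case branching on the
variables alone is not enough, because a satisfiable conjunction $\alpha$ of
variables and negated variables does not derive $\neg\bot$. To see this, use
the strong Kleene truth tables, giving the variables classical values which
satisfy $\alpha$ and giving $\bot$ the third value. Every rule preserves truth,
$\alpha$ is true, and $\neg\bot$ is not.
\end{remark}

\section{When the limit is a probability}\label{sec:when}

A leaf of positive mass cannot derive both $\f$ and $\neg\f$. So
$\Pl_k(\f)-B_k(\f)$ is the total mass of the leaves which do not decide $\f$.
Closure asks that these leaves disappear, but only their mass matters.

\begin{proposition}\label{prop:iff}
For a DBM-sequence with finite support, closed or not, $\lim_k B_k$ is a
probability function if and only if $\Pl_k(\f)-B_k(\f)\to0$ for every $\f$.
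\end{proposition}

\begin{proof}
The construction of $P=\lim_k B_k$ and of the $Q_k$ in Theorem~\ref{thm:prob}
did not use closure, and $B_k\le Q_k\le\Pl_k$ by Lemma~\ref{lem:mix}. If the
gap tends to $0$, then $Q_k\to P$ pointwise, so $P$ is a probability function.
Conversely, the gap tends to $1-P(\neg\f)-P(\f)$, which is $0$ if $P$ is a
probability function.
\end{proof}

\begin{remark}
Suppose that $\Supp$ is infinite and the masses are countably additive. Then
Lemma~\ref{lem:mix} and Proposition~\ref{prop:iff} hold with series in place
of sums, and so Theorem~\ref{thm:prob} still holds. Indeed, given $\f$ and
$\varepsilon>0$, choose finitely many roots of total mass greater than
$1-\varepsilon$. Once their trees are $\{\f\}$-closed, we have
$\Pl_k(\f)-B_k(\f)<\varepsilon$.
\end{remark}

If $\Supp$ is infinite and each $m_k$ is only a finitely additive measure on
sets of leaves, the conclusion of Theorem~\ref{thm:prob} can fail.

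\begin{example}
Let $\lang=\{p,q\}$ and, for $i\ge1$, let the $i$th root be the conjunction of
$i$ copies of $q$. In the $i$th tree, branch all leaves on $q$ for the first
$i$ stages, and then on the basic sentences cyclically. As in
Theorem~\ref{thm:approx}, the sequence is $\SL$-closed and free of deep
contradictions. In the $i$th tree choose a branch
$\alpha_{i,0},\alpha_{i,1},\dots$ of satisfiable nodes. Let $\mu$ be a finitely
additive probability on all sets of positive integers which vanishes on finite
sets, and put $m_k(A)=\mu\{i:\alpha_{i,k}\in A\}$. The set of leaves deriving
$\bot$ has mass $0$. So does each single leaf, and hence the conditions
linking successive stages hold. For $i\ge k$ the leaf $\alpha_{i,k}$ is
equivalent to $q$ and does not decide $p$. Therefore $B_k(p)=B_k(\neg p)=0$ for
every $k$.
\end{example}

\section{Conclusions}

On a sentence which all leaves decide, a depth-bounded belief function agrees
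with every probability function obtained by filling in the leaves. This
accounts for both directions of the theorem of Baldi and Hosni. It also shows
how little they depend on the logic. Theorem~\ref{thm:prob} uses only parts
(a) and (b) of Lemma~\ref{lem:zero}. Theorem~\ref{thm:approx} needs, beyond
soundness, only conjunction elimination and the introduction rules.

\end{document}
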